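# The Exact Minimum MSE of Gradient Estimation for Random Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search estimates the gradient of a stochastic objective from finite differences along random directions. Gao and Sener (2022) proposed choosing the directions to reduce the mean squared error (MSE) of the estimate. They minimized one of its two terms over Gaussian and Bernoulli distributions with IID entries. We minimize the entire MSE over all estimators, including those with dependent directions, adaptive queries and nonlinear post-processing. For every dimension and every budget, we obtain the minimax MSE under moment constraints in closed form, together with the exact trade-off between the two terms. An explicit non-adaptive estimator attains the optimum as its spacing tends to zero. Outside trivial cases, it strictly improves both terms for every estimator of Gao and Sener. A two-stage variant approaches the optimum without knowing the signal-to-noise ratio.

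## 1. Introduction

Many learning problems provide values of a loss but no derivatives. A controller tuned in a simulator is a typical case: one can fix a random seed, replay an episode with slightly different parameters, and compare the outcomes. Derivative-free optimization (DFO) must turn a small number of such comparisons into a useful search direction.

Gaussian smoothing (GS; Nesterov and Spokoiny, 2017) does so by averaging finite differences along normally distributed directions. Gao and Sener (2022) treated the distribution as a design variable. With $N$ samples and $L$ directions in dimension $d$, their MSE has the form

$$a\,\|\nabla F(\theta)\|^2+b\,\operatorname{tr}\operatorname{Var}_\xi[\nabla f(\theta,\xi)].$$

Their Theorems 4.3 and 4.4 minimize $a$ within two parametric families. The best value is $a=(d-1)/(L+d-1)$, however large $N$ is. They list dependent entries, other distribution types, and minimization of the entire MSE as open directions.

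In this paper, we solve the estimation problem without restricting the form of the estimator. We determine all achievable pairs $(a,b)$ for every $d$, $L$ and $N$. If the squared gradient norm is at most $G$ and the total variance is at most $V$ on average, the minimax MSE equals

$$\mathbb E_s\!\left[\frac{GV}{V+sG}\right].$$

Here $s$ is the unbiased random rounding of $NL/d$ to an explicit set $\Lambda_N$, the scalars that can be written as a sum of $N$ orthogonal projections. The smallest possible $a$ is $(1-NL/d)_+$.

The optimal estimator, which we call *frame shrinkage* (FS), gives each sample its own subspace and combines the finite differences by ridge regression. In the two main budget regimes its directions have at most two nonzero entries, so no orthogonalization is needed. The best ridge parameter is $V/G$. Our second estimator, *FS-holdout*, removes the need to know this ratio.

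## 2. Related work

We review the two lines of work that meet in our result, and the origin of the lower bound technique.

**Choice of perturbations.** Orthogonalizing the directions reduces the MSE of GS (Choromanski et al., 2018). Ma and Huang (2025) optimize a single direction over all distributions with scalar second moment. Their best noise-free error is $(1-1/d)\|\nabla F\|^2$. With $n\le d$ noise-free directions, the projection estimator of Lin et al. (2025) has error $(1-n/d)\|\nabla F\|^2$. Both values are special cases of our formula with $V=0$. Farzin et al. (2026) use spherical designs as deterministic directions.

Duchi et al. (2015) prove lower bounds for convex optimization with several evaluations per sample, without sharp constants. Lam et al. (2020) study minimax gradient estimation when each evaluation has independent noise, which is a different model. To our knowledge, the exact optimum over all estimators was not known in the model of Gao and Sener.

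**Fusion frames.** Orthogonal projections whose sum is a positive multiple of the identity form a tight fusion frame. The closest result to ours is by Kutyniok et al. (2009). For linear estimation of a random vector from fixed projections in white noise, they show that tight fusion frames are optimal. Their Equation (6) is our formula in the case where such a frame exists.

Tight fusion frames do not exist for all parameters. Kruglyak et al. (2002) found the admissible scalars. Casazza et al. (2011) settled existence for equal ranks using two complement operations and the spectral tetris construction (see also Casazza et al., 2012). We use these tools and reprove the real versions we need. We also adapt a first-order optimality argument for the fusion frame potential (Casazza and Fickus, 2009; Massey et al., 2010). Our contribution is the exact value for every budget, including those with no tight frame, and its optimality among all algorithms that query function values.

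**Gaussian lower bounds.** The use of a Gaussian prior to certify linear shrinkage goes back to Pinsker (1980). The fact that adaptive linear measurements do not help under a Gaussian prior is classical (Traub et al., 1988). We reduce function evaluations at arbitrary points to that setting.

## 3. Preliminaries

We define the class of estimators, recall the result we improve, and explain how the two MSE coefficients govern convergence.

### 3.1 Notation

The objective is $F(\theta)=\mathbb E_\xi f(\theta,\xi)$ on $\mathbb R^d$. Fix $\theta$, and write $X=\nabla f(\theta,\xi)$ and $\Sigma=\operatorname{Var}[X]$. Vector norms are Euclidean. Throughout, $\mu>0$ is fixed and objectives satisfy the following condition.

**Assumption 3.1.** $X$ is square integrable and, for all $x\in\mathbb R^d$,

$$\mathbb E\big[(f(\theta+x,\xi)-f(\theta,\xi)-X^\top x)^2\big]\le \mu^2\|x\|^4/4 .$$

The inequality holds if every $f(\cdot,\xi)$ is $\mu$-smooth. It implies $\nabla F(\theta)=\mathbb EX$.

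An *estimator with budget $(N,n)$* can evaluate $f(\cdot,\xi_1),\dots,f(\cdot,\xi_N)$, where the $\xi_i$ are IID and unobserved. It may evaluate each sample once and make at most $n$ further evaluations in total. The order of the samples, the query points and the output $\hat g$ are arbitrary measurable functions of earlier values and an independent random seed. Its MSE is $\mathbb E\|\hat g-\nabla F(\theta)\|^2$. We write

$$\alpha=\min\{n/d,\;N\}.$$

### 3.2 Generalized smoothing

Gao and Sener consider

$$\frac1{cLN}\sum_{l=1}^L\sum_{i=1}^N\big(f(\theta+c\epsilon_l,\xi_i)-f(\theta,\xi_i)\big)\epsilon_l ,$$

which has budget $(N,NL)$. We take $L\le d$ whenever $L$ appears. The entries of the $\epsilon_l$ are IID and centered, with variance $\sigma^2>0$ and kurtosis $\kappa\ge1$. By their Lemma 4.2, as $c\to0$ the MSE tends to $a\|\nabla F(\theta)\|^2+b\operatorname{tr}\Sigma$, where

$$a=(\sigma^2-1)^2+\frac{\sigma^4(d+\kappa-2)}{L},\qquad b=\frac{\sigma^4(d+\kappa-1)}{LN}. \tag{1}$$

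Minimizing $a$ gives GS-shrinkage in the Gaussian family and BeS-shrinkage in the Bernoulli family.

### 3.3 Convergence of biased SGD

Theorem 3.1 of Gao and Sener requires relative bias below $1/2$, which excludes their shrinkage estimators when $L<d$. We use instead a standard consequence of the descent lemma (compare Ajalloeian and Stich, 2020). The proof is in Appendix A.

**Proposition 3.2.** Let $F$ be $\mu$-smooth with $F(\theta^0)-\inf F\le\Delta$, and let $\theta^{t+1}=\theta^t-g^t/\mu$. Suppose that, given the past, $g^t$ has MSE at most $a\|\nabla F(\theta^t)\|^2+M$ with $a<1$. Then

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{2\mu\Delta/T+M}{1-a}.$$

When $\operatorname{tr}\Sigma\le V$, we take $M=bV$. Both coefficients therefore matter.

## 4. Frame shrinkage

We construct the directions, compute the MSE of the resulting estimator, and show that it cannot be improved. All proofs are in Appendix B.

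### 4.1 Choosing the directions

The $n$ directions should cover $\mathbb R^d$ as evenly as possible. Repeating a direction on the same sample reveals nothing, so each sample contributes an orthogonal projection. This limits how even the coverage can be.

Let $t_0=0$ and $t_{k+1}=N/(N-t_k)$, stopping if $t_k=N$. The set of Kruglyak et al. (2002) is

$$\Lambda_N=\{t_k\}\cup\{N-t_k\}\cup\{t: t^2-Nt+N\le0\}.$$

Thus $\Lambda_1=\{0,1\}$, $\Lambda_2=\{0,1,2\}$ and $\Lambda_3=\{0,1,\frac32,2,3\}$. For $N\ge4$, the last set in the union is an interval containing $[2,N-2]$, and $t_k$ increases to its left endpoint.

Let $s_-\le\alpha\le s_+$ be the nearest points of $\Lambda_N$ on either side of $\alpha$. Both equal $\alpha$ if $\alpha\in\Lambda_N$. Let $s$ be the random variable with values in $\{s_-,s_+\}$ and mean $\alpha$.

**Lemma 4.1.** There are explicit orthogonal projections $P_1,\dots,P_N$ on $\mathbb R^d$ such that:

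1. their ranks sum to $\alpha d$ and differ by at most one;
2. each $P_i$ commutes with $S=\sum_iP_i$;
3. every eigenvalue of $S$ is $s_-$ or $s_+$.

If $n\le d$ or $2\le\alpha\le N-2$, their ranges have orthonormal bases whose vectors have at most two nonzero entries.

A uniformly chosen eigenvalue of $S$ therefore has the law of $s$. If $n=NL$, every sample receives exactly $L$ directions.

### 4.2 MSE of the FS estimator

Draw a uniform cyclic shift of the coordinates, followed by independent uniform sign changes, and call the resulting matrix $O$. Replace each $P_i$ by $OP_iO^\top$, and let $(\epsilon_{il})_l$ be the corresponding orthonormal basis of its range. The FS estimator is

$$\hat g_\lambda=(S+\lambda I)^{-1}Z,\qquad Z=\sum_{i,l}\frac{f(\theta+c\epsilon_{il},\xi_i)-f(\theta,\xi_i)}{c}\,\epsilon_{il}. \tag{2}$$

We use the pseudoinverse for $\lambda=0$ and set $\hat g_\infty=0$. In the two sparse cases of Lemma 4.1, $\hat g_\lambda$ is a scalar multiple of $Z$. It then costs $O(d+n)$ arithmetic operations besides the evaluations.

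Define

$$a_\lambda=\mathbb E_s\frac{\lambda^2}{(s+\lambda)^2},\qquad b_\lambda=\mathbb E_s\frac{s}{(s+\lambda)^2},$$

extended to $\lambda\in[0,\infty]$ by continuity.

**Lemma 4.2.** For every objective and every $c>0$,

$$\Big|\operatorname{MSE}(\hat g_\lambda)^{1/2}-\big(a_\lambda\|\nabla F(\theta)\|^2+b_\lambda\operatorname{tr}\Sigma\big)^{1/2}\Big|\le\frac{\mu c\sqrt n}{2}.$$

Put $R(G,V)=R_{N,n}(G,V)=\min_\lambda(a_\lambda G+b_\lambda V)$. For $G,V>0$, the choice $\lambda=V/G$ minimizes the contribution of each value of $s$. Hence

$$R(G,V)=\mathbb E_s\frac{GV}{V+sG}. \tag{3}$$

In particular,

$$R(G,V)=\begin{cases}(1-\alpha)G+\alpha\dfrac{GV}{G+V},&\alpha\le1,\\[2mm] \dfrac{GV}{V+\alpha G},&2\le\alpha\le N-2.\end{cases}$$

### 4.3 Optimality among all estimators

During optimization the iterate is random, so the gradient to be estimated is random too. Let $\mathcal P(G,V)$ be the set of distributions over objectives with $\mathbb E\|\nabla F(\theta)\|^2\le G$ and $\mathbb E\operatorname{tr}\Sigma\le V$. Let $\mathcal F(G,V)$ be the set of individual objectives with $\|\nabla F(\theta)\|^2\le G$ and $\operatorname{tr}\Sigma\le V$.

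**Theorem 4.3.** Let $d,N,n\ge1$ and $G,V>0$. Taking the infimum over all estimators with budget $(N,n)$,

$$\inf_{\hat g}\ \sup_{\pi\in\mathcal P(G,V)}\mathbb E_\pi\operatorname{MSE}(\hat g)=R(G,V). \tag{4}$$

Moreover, with $\delta_d=2\sqrt{(\log d)/d}+2(\log d)/d$,

$$\frac{1-\sqrt{3/d}}{1+\delta_d}\,R(G,V)\le\inf_{\hat g}\ \sup_{\mathcal F(G,V)}\operatorname{MSE}(\hat g)\le R(G,V). \tag{5}$$

FS with $\lambda=V/G$ achieves both upper bounds as $c\to0$. If the only constraint is a total of $Q$ evaluations, (4) holds with right side $\min_{1\le N\le Q}R_{N,Q-N}(G,V)$.

The factor in (5) tends to one as $d\to\infty$, uniformly in all other parameters.

The rounding to $\Lambda_N$ matters. For $d=5$, $N=3$, $L=2$ and $G\to\infty$, the optimum is $\frac{13}{15}V$. The tight frame formula would give the unattainable value $\frac56V$, while cycling through the coordinates gives $\frac9{10}V$.

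The next result is exact in every dimension and concerns guarantees that hold for each objective separately. Call $(a,b)\in[0,\infty)^2$ *achievable* if, for every $\delta>0$, some estimator with budget $(N,n)$ satisfies

$$\operatorname{MSE}\le(a+\delta)\|\nabla F(\theta)\|^2+(b+\delta)\operatorname{tr}\Sigma+\delta$$

for all objectives. The slack $\delta$ accounts for the limit $c\to0$.

**Theorem 4.4.** Let $d,N,n\ge1$.

1. A pair $(a,b)$ is achievable if and only if $a\ge a_\lambda$ and $b\ge b_\lambda$ for some $\lambda\in[0,\infty]$. The smallest achievable $a$ is $(1-n/d)_+$.
2. Suppose $d\ge2$ and $n=NL\ge2$. For every pair in (1), there is a $\lambda$ depending only on $d,L,N,\sigma^2,\kappa$ such that $a_\lambda<a$ and $b_\lambda<b$.

Thus the improvement over generalized smoothing needs no information about the objective. Table 1 compares the coefficients.

**Table 1.** MSE coefficients as $c\to0$, with $N(L+1)$ evaluations and $\alpha=NL/d$.

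| Estimator | $a$ | $b$ |
|---|---|---|
| GS | $\frac{d+1}{L}$ | $\frac{d+2}{LN}$ |
| GS-shrinkage | $\frac{d+1}{L+d+1}$ | $\frac{L(d+2)}{N(L+d+1)^2}$ |
| BeS-shrinkage | $\frac{d-1}{L+d-1}$ | $\frac{Ld}{N(L+d-1)^2}$ |
| FS, $\alpha\le1$ | $1-\alpha+\frac{\alpha\lambda^2}{(1+\lambda)^2}$ | $\frac{\alpha}{(1+\lambda)^2}$ |
| FS, $\alpha\in\Lambda_N$ | $\frac{\lambda^2}{(\alpha+\lambda)^2}$ | $\frac{\alpha}{(\alpha+\lambda)^2}$ |

The improvement can be arbitrarily large. For fixed $L<d$ and $N\to\infty$, the optimal MSE is at most $dV/(NL)$, whereas every pair in (1) gives at least $\frac{d-1}{L+d-1}G$.

### 4.4 Unknown signal-to-noise ratio

All the estimates $\hat g_\lambda$ lie in one subspace of dimension at most two. We can therefore avoid choosing $\lambda$ by measuring the gradient in that subspace.

Let $n=NL$ and $1\le m<N/2$. FS-holdout has two stages.

1. Compute $Z$ and $S$ from the first $N-2m$ samples, with $L$ directions each. Let $u_-$ and $u_+$ be the normalized components of $Z$ in the two eigenspaces of $S$. A missing or zero component gives the zero vector.
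2. For each sign, let $h_\pm$ be the average forward difference along $u_\pm$ over $m$ fresh samples. Return $h_-u_-+h_+u_+$.

**Theorem 4.5.** For a given objective, put $G=\|\nabla F(\theta)\|^2$, $V=\operatorname{tr}\Sigma$ and $R_j=R_{j,jL}(G,V)$.

1. FS-holdout satisfies
$$\operatorname{MSE}^{1/2}\le\Big(R_{N-2m}+\frac{\min\{2\|\Sigma\|_{\rm op},\,V,\,\alpha V\}}{m}\Big)^{1/2}+\mu c\sqrt n .$$
2. We always have $R_{N-2m}\le R_N+\frac{2m}{N}\min\{\alpha,1\}G$. If $(N-2m)L/d\in\Lambda_{N-2m}$, then also $R_{N-2m}\le\frac{N}{N-2m}R_N$.
3. Suppose $\alpha\in\Lambda_N$. For every estimator and every $V>0$, the supremum of $\operatorname{MSE}-R_N$ over objectives with $\Sigma=(V/d)I$ is at least $\dfrac{V}{4\alpha(d+2)}$.

We give two consequences, both in the limit $c\to0$. For $N\ge4$, the choice $m=\lfloor\sqrt N/2\rfloor$ gives

$$\operatorname{MSE}\le R_N+\min\{\alpha,1\}\,\frac{G+4V}{\sqrt N}$$

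for every objective.

For $L=1$, $d\ge4$ and $N\ge4d$, take $m=\lfloor N/d\rfloor$. The second bound in part 2 applies and $R_N\le dV/N$, so the excess over $R_N$ is at most $4(V+d\|\Sigma\|_{\rm op})/N$. For isotropic noise, the best possible worst-case excess thus lies between $V/(6N)$ and $8V/N$.

### 4.5 Convergence

**Corollary 4.6.** In the setting of Proposition 3.2, suppose that Assumption 3.1 and $\operatorname{tr}\Sigma\le V$ hold at every point, with $V,\Delta>0$ and $n\ge1$. Put $\varepsilon=2\mu\Delta/T$, and let $G_*$ be the unique positive solution of $G-R(G,V)=\varepsilon$. Then FS with $\lambda=V/G_*$ and fresh samples at each step satisfies

$$\limsup_{c\to0}\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta^t)\|^2\le G_*\le\frac{s_+\varepsilon}{\alpha}+\sqrt{\frac{\varepsilon V}{\alpha}} .$$

No achievable pair gives a bound smaller than $G_*$ in Proposition 3.2.

The $T^{-1/2}$ rate is classical (Ghadimi and Lan, 2013). The corollary identifies the best guarantee that this MSE argument can give.

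## 5. Discussion

Like the analysis of Gao and Sener, ours requires that a sample can be evaluated at several points. Independent noise in each evaluation would prevent the limit $c\to0$.

The scope of the optimality claims is as follows. Equation (4) and Theorem 4.4 are exact, while (5) is sharp only as $d\to\infty$. We determine the cost of adaptation up to constants only in the last case of Section 4.4. Our lower bounds concern a single gradient estimate, so they do not limit optimizers that reuse information across iterations or exploit known structure in $\Sigma$. We have not evaluated the estimators empirically.

## 6. Conclusion

We have determined the smallest MSE with which a gradient can be estimated from a given number of samples and function evaluations. The optimum is reached by distributing subspaces as evenly as their dimensions permit and applying ridge shrinkage. No other distribution, adaptive query rule or nonlinear post-processing improves the resulting trade-off between the two terms of the MSE.

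## A. Proofs for Section 3

### A.1 Proof of Proposition 3.2

By smoothness,

$$\begin{aligned}F(\theta^{t+1})&\le F(\theta^t)-\frac1\mu\nabla F(\theta^t)^\top g^t+\frac1{2\mu}\|g^t\|^2\\&=F(\theta^t)-\frac1{2\mu}\big(\|\nabla F(\theta^t)\|^2-\|g^t-\nabla F(\theta^t)\|^2\big).\end{aligned}$$

Taking expectations and summing gives $(1-a)\sum_{t<T}\mathbb E\|\nabla F(\theta^t)\|^2\le2\mu\Delta+TM$. ∎

## B. Proofs for Section 4

We begin with three lemmas. The first two concern sums of projections, and the third connects them to arbitrary estimators.

Suppose that orthogonal projections $P_1,\dots,P_N$ on $\mathbb R^p$, $p\ge1$, have sum $tI$. Their total rank is $q=tp$. Two standard operations produce new families of this kind.

**Spatial complement.** The projections $I-P_i$ have sum $(N-t)I$.

**Naimark complement.** Suppose $t>1$. Write $P_i=U_iU_i^\top$ with $U_i^\top U_i=I$, and let $U=[U_1\cdots U_N]$. Since $UU^\top=tI_p$, there is a real $(q-p)\times q$ matrix $B=[B_1\cdots B_N]$ with

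$$B^\top B=tI_q-U^\top U,\qquad BB^\top=tI_{q-p}.$$

Then $B_i^\top B_i=(t-1)I$. The matrices $B_iB_i^\top/(t-1)$ are therefore orthogonal projections on $\mathbb R^{q-p}$. They have the original ranks and sum to $\frac{t}{t-1}I$.

A Naimark complement followed by a spatial complement sends $t$ to

$$J(t)=N-\frac{t}{t-1}.$$

The map $J$ is increasing on $(1,\infty)$. Since $t_{k+2}=(N-t_k)/(N-t_k-1)$, it satisfies $J(t_{k+2})=t_k$.

**Lemma B.1** (Kruglyak et al., 2002). If $N$ orthogonal projections on $\mathbb R^p$, $p\ge1$, sum to $tI$, then $t\in\Lambda_N$.

*Proof.* Clearly $0\le t\le N$. The set $[0,N]\setminus\Lambda_N$ consists of the intervals $(t_k,t_{k+1})$ and their reflections about $N/2$. By spatial complements, it suffices to exclude the former.

If some projection is nonzero, then $t\ge1$. This excludes $(t_0,t_1)$. If $t\in(t_1,t_2)=(1,\frac N{N-1})$, the Naimark complement has scalar $t/(t-1)>N$, which is impossible. If $t\in(t_{k+2},t_{k+3})$, then $J(t)\in(t_k,t_{k+1})$, which is impossible by induction. ∎

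**Lemma B.2.** Let $G,V>0$ and $\varphi(t)=GV/(V+tG)$. If $S$ is a sum of $N$ orthogonal projections on $\mathbb R^d$ with total rank at most $n$, then

$$\frac1d\operatorname{tr}\varphi(S)\ge R_{N,n}(G,V).$$

*Proof.* Fix the ranks. By compactness, we may assume that the projections minimize $\operatorname{tr}\varphi(S)$ among families with those ranks. Replace one $P_i$ by $e^{\tau B}P_ie^{-\tau B}$ with $B$ skew-symmetric. The derivative at $\tau=0$ vanishes, so

$$\operatorname{tr}\big(B\,(P_i\varphi'(S)-\varphi'(S)P_i)\big)=0 .$$

The commutator is itself skew-symmetric, so it is zero. As $\varphi'$ is injective on $[0,\infty)$, every $P_i$ preserves every eigenspace of $S$. Applying Lemma B.1 on each eigenspace shows that all eigenvalues of $S$ lie in $\Lambda_N$.

Let $\bar\varphi$ be the affine function agreeing with $\varphi$ at $s_-$ and $s_+$, or the tangent at $\alpha$ if these points coincide. It is decreasing. Since $\varphi$ is convex and $\Lambda_N$ avoids $(s_-,s_+)$, we have $\varphi\ge\bar\varphi$ on $\Lambda_N$. Using $\operatorname{tr}S\le\alpha d$,

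$$\frac1d\operatorname{tr}\varphi(S)\ge\bar\varphi\Big(\frac{\operatorname{tr}S}{d}\Big)\ge\bar\varphi(\alpha)=\mathbb E_s\varphi(s).\qquad∎$$

**Lemma B.3.** Let $G,V,H,\eta>0$ and $g\sim\mathcal N(0,(G/d)I)$. There are objectives $f_g$ with $\nabla F_g(\theta)=g$ and $\Sigma=(V/d)I$, satisfying Assumption 3.1 whenever $\|g\|^2\le H$, such that every estimator with budget $(N,n)$ has

$$\mathbb E_g\big[\operatorname{MSE}_{f_g}\,\mathbf 1\{\|g\|^2\le H\}\big]\ge\Big(1-\sqrt{3\Pr(\|g\|^2>H)+3\eta}\Big)R(G,V).$$

*Proof.*

**The objectives.** Let $\rho=\sqrt{H+V}/\mu$, and define $\chi(x)_j=\rho\sin(x_j/\rho)$. Let $\xi=(\beta,X)$ have independent components $\beta\sim\mathcal N(0,K^2)$ and $X\sim\mathcal N(g,(V/d)I)$, where $K$ is chosen below. Set

$$f_g(\theta+x,\xi)=\beta+X^\top\chi(x).$$

The gradient at $\theta$ is $X$. We have $\|\chi(x)-x\|\le\|x\|^2/(2\rho)$ and $\mathbb E[\|X\|^2\mid g]=\|g\|^2+V$. Hence Assumption 3.1 holds when $\|g\|^2\le H$. Also, $\|\chi(x)\|^2\le d\rho^2$ for all $x$.

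**The first evaluation of each sample.** By adding ignored evaluations at the end, assume that all samples are evaluated. Suppose sample $i$ is first evaluated at $\theta+x_i$, with value $y_i$. A later evaluation at $\theta+x$ returns

$$y_i+X_i^\top(\chi(x)-\chi(x_i)). \tag{6}$$

The whole run is thus a function of the seed, $g$, the $X_i$, and the first values listed in their order of appearance. Let $\mathbb P$ be the joint law of these variables. Given the seed, $g$, all the $X_i$ and the past, the next first value has law $\mathcal N(X_i^\top\chi(x_i),K^2)$.

Define $\mathbb P'$ by drawing these values independently from $\mathcal N(0,K^2)$ instead, still answering later queries by (6). The chain rule for relative entropy gives

$$\operatorname{KL}(\mathbb P\,\|\,\mathbb P')\le\frac{N(G+V)d\rho^2}{2K^2}.$$

By Pinsker's inequality, we can choose $K$, independently of the estimator, so that the total variation distance is at most $\eta$.

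**The posterior under $\mathbb P'$.** The seed and the first values are now independent of $(g,X_1,\dots,X_N)$. Given them, the remaining observations are at most $n$ linear measurements $X_i^\top v$. Each pair $(i,v)$ is determined by the earlier measurements.

Conditioning on one measurement at a time shows that the posterior of $(g,X_1,\dots,X_N)$ is Gaussian. It equals the posterior that would result if the realized pairs $(i,v)$ had been fixed in advance.

Let $P_i$ project onto the span of the vectors $v$ used with sample $i$, and let $S=\sum_iP_i$. The total rank is at most $n$. For a fixed design, the observations are equivalent to $P_1X_1,\dots,P_NX_N$. Hence, given the seed and all observations, denoted $\mathcal D$, the vector $g$ is Gaussian with covariance

$$\Big(\frac dGI+\frac dVS\Big)^{-1}=\frac1d\varphi(S).$$

By Lemma B.2, the loss $\ell=\|\hat g-g\|^2$ satisfies

$$\mathbb E'[\ell\mid\mathcal D]\ge R(G,V)\quad\text{almost surely}. \tag{7}$$

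**Returning to $\mathbb P$.** Let

$$\omega=\mathbf 1\{\|g\|^2\le H\}\,\min\{1,\,d\mathbb P/d\mathbb P'\},\qquad p=\mathbb E'[1-\omega\mid\mathcal D].$$

Then $0\le\omega\le1$ and $\mathbb E'p\le\Pr(\|g\|^2>H)+\eta$.

Every real Gaussian variable $z$, centered or not, satisfies $\mathbb Ez^4\le3(\mathbb Ez^2)^2$. Applying this to the coordinates of $\hat g-g$ and using Minkowski's inequality gives $\mathbb E'[\ell^2\mid\mathcal D]\le3\,\mathbb E'[\ell\mid\mathcal D]^2$. By Cauchy–Schwarz,

$$\mathbb E'[\ell(1-\omega)\mid\mathcal D]\le\sqrt{3p}\;\mathbb E'[\ell\mid\mathcal D].$$

Since $\ell\omega\ge0$, (7) yields $\mathbb E'[\ell\omega\mid\mathcal D]\ge(1-\sqrt{3p})_+R(G,V)$. Finally, by Jensen's inequality,

$$\mathbb E\big[\ell\,\mathbf 1\{\|g\|^2\le H\}\big]\ge\mathbb E'[\ell\omega]\ge\big(1-\sqrt{3\,\mathbb E'p}\big)R(G,V).\qquad∎$$

### B.1 Proof of Lemma 4.1

We may assume $n\le Nd$, so that $\alpha=n/d$. Call a family of $N$ projections *balanced* if its ranks differ by at most one. Call $(d,n)$ *tight* if some balanced family on $\mathbb R^d$ sums to $(n/d)I$.

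Both complement operations preserve balance. So does the direct sum of two balanced families, provided one is ordered by increasing rank and the other by decreasing rank. Since $\Lambda_N$ is symmetric about $N/2$, the three numbered conclusions pass from $(d,n)$ to $(d,Nd-n)$ by spatial complements. It therefore suffices to treat three cases.

**Case 1: $2\le\alpha\le N-2$.** We use spectral tetris. Let $I_j=[(j-1)\alpha,j\alpha]$ for $1\le j\le d$. Whenever $j\alpha=k+x$ with $k$ an integer and $0<x<1$, define

$$\epsilon_{k+1},\ \epsilon_{k+2}=\sqrt{x/2}\;e_j\pm\sqrt{1-x/2}\;e_{j+1}.$$

Because $\alpha\ge2$, these index pairs are disjoint and contained in $\{1,\dots,n\}$. For each remaining index $h$, the interval $[h-1,h]$ lies in a single $I_j$, and we set $\epsilon_h=e_j$.

In $\sum_h\epsilon_h\epsilon_h^\top$, the off-diagonal contributions of each pair cancel. The pair adds $x$ to diagonal entry $j$ and $2-x$ to entry $j+1$. These are the lengths of $[k,k+2]\cap I_j$ and $[k,k+2]\cap I_{j+1}$. Thus diagonal entry $j$ equals the length of $I_j$, and the sum is $\alpha I$.

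Coordinate $j$ of $\epsilon_h$ can be nonzero only when

$$\lfloor(j-1)\alpha\rfloor+1\le h\le\lfloor j\alpha\rfloor+2 .$$

Two such indices differ by at most $\lceil\alpha\rceil+1\le N-1$. Vectors with distinct indices congruent modulo $N$ therefore have disjoint supports. Grouping them by residue gives a balanced tight family with the required sparse bases.

**Case 2: $\alpha<2$ and $\alpha^2-N\alpha+N\le0$.** Here $N\ge5$. The smaller root $r$ of $t^2-Nt+N$ lies in $(1,2)$ and is irrational, since $(N-2)^2-4$ is not a square. Hence $r<\alpha<2$. For $r<t<2$,

$$J(t)-t=-\frac{t^2-Nt+N}{t-1}>0,\qquad J(t)<N-2 .$$

The map $J$ has no fixed point in $(r,2]$, so its iterates starting from $\alpha$ reach $[2,N-2]$ after finitely many steps.

The integer pair $(n-d,\,N(n-d)-n)$ has ratio $J(\alpha)$. If it is tight, a spatial complement followed by a Naimark complement shows that $(d,n)$ is tight. Induction from Case 1 finishes this case.

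**Case 3: $t_k\le\alpha\le t_{k+1}$.** The pairs $v_0=(1,0)$ and $v_1=(1,1)$ are tight. Whenever $t_{j+2}$ is defined, put $v_{j+2}=\Gamma v_j$, where

$$\Gamma(p,q)=\big((N-1)p-q,\;Np-q\big).$$

This is the effect of a spatial complement followed by a Naimark complement. The latter is allowed because $t_{j+1}<N$ implies $N-t_j>1$. By induction, $v_j$ is tight with ratio $t_j$.

We have $\det(v_0,v_1)=1$, $\det(v_1,v_2)=1$ when $v_2$ is defined, and $\det\Gamma=1$. So $v_k$ and $v_{k+1}$ form a basis of $\mathbb Z^2$. Since $\alpha$ lies between their ratios, $(d,n)$ is a nonnegative integer combination of them.

Take the corresponding balanced direct sum of tight families. On each block, $S$ equals $t_kI$ or $t_{k+1}I$, and every $P_i$ is block diagonal. If $\alpha$ is an endpoint, only blocks of that type occur. This proves the three conclusions. For $n\le d$ we have $k=0$, and all directions are coordinate vectors. ∎

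### B.2 Proof of Lemma 4.2

Write $g=\nabla F(\theta)$ and $A=(S+\lambda I)^{-1}$, with the conventions of (2). Let $\tilde g=A\sum_iP_iX_i$.

**Error of $\tilde g$.** The samples are independent and $A$ commutes with each $P_i$. Therefore

$$\mathbb E[\|\tilde g-g\|^2\mid O]=g^\top(AS-I)^2g+\operatorname{tr}(A^2S\,\Sigma).$$

For every fixed matrix $B$, we have $\mathbb E[OBO^\top]=(\operatorname{tr}B/d)I$: the signs remove the off-diagonal entries and the shift averages the diagonal. By Lemma 4.1,

$$\mathbb E\|\tilde g-g\|^2=a_\lambda\|g\|^2+b_\lambda\operatorname{tr}\Sigma .$$

**Finite spacing.** Let $U$ have the $\epsilon_{il}$ as columns, so that $UU^\top=S$. Then $\hat g_\lambda-\tilde g=AUr$, where $r$ lists the finite difference remainders. Assumption 3.1 gives $\mathbb E\|r\|^2\le n\mu^2c^2/4$.

The nonzero eigenvalues of $S$ are at least one, so $\|AU\|_{\rm op}^2=\|ASA\|_{\rm op}\le1$. The triangle inequality in $L^2$ completes the proof. ∎

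### B.3 Proof of Theorem 4.3

**Upper bounds.** Take $\lambda=V/G$. By Lemma 4.2 and Minkowski's inequality, every $\pi\in\mathcal P(G,V)$ satisfies

$$\mathbb E_\pi\operatorname{MSE}(\hat g_\lambda)\le\big(\sqrt{R(G,V)}+\mu c\sqrt n/2\big)^2 .$$

This includes point masses on $\mathcal F(G,V)$. Let $c\to0$.

**Lower bound in (4).** In Lemma B.3, let $\pi$ be the law of $f_g$ conditioned on $\|g\|^2\le H$. The conditioning decreases $\mathbb E\|g\|^2$, so $\pi\in\mathcal P(G,V)$. The average MSE under $\pi$ is at least the left side in that lemma. Let $H\to\infty$ and $\eta\to0$.

**Lower bound in (5).** Lemma 1 of Laurent and Massart (2000) gives

$$\Pr\big(\chi^2_d>d+2\sqrt{dx}+2x\big)\le e^{-x}\qquad(x\ge0).$$

Apply Lemma B.3 with $G'=G/(1+\delta_d)$ in place of $G$, and with $H=G$. Taking $x=\log d$ shows that $\Pr(\|g\|^2>G)\le1/d$. Each objective retained by the indicator belongs to $\mathcal F(G,V)$. Letting $\eta\to0$, the worst-case MSE is at least $(1-\sqrt{3/d})_+R(G',V)$. By (3), $R(G',V)\ge R(G,V)/(1+\delta_d)$.

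**Total budget.** For the upper bound, use FS with the best $N$. For the lower bound, repeat the proof of Lemma B.3 with $Q$ available samples. A run that uses $N$ of them makes at most $Q-N$ further evaluations. Lemma B.2 applies to each realized run, so (7) holds with $\min_NR_{N,Q-N}(G,V)$ on the right. The rest of the proof is unchanged. ∎

### B.4 Proof of Theorem 4.4

**Part 1.** Lemma 4.2 shows that every $(a_\lambda,b_\lambda)$ is achievable. Conversely, let $(a,b)$ be achievable. Applying (4) with $G=1$ and $V=\lambda$ gives

$$a+\lambda b\ge a_\lambda+\lambda b_\lambda\qquad(0<\lambda<\infty). \tag{8}$$

The function $a_\lambda$ is continuous and strictly increasing from $a_0=\Pr(s=0)=(1-n/d)_+$ to $a_\infty=1$. Letting $\lambda\to0$ in (8) gives $a\ge a_0$. There are three cases.

1. If $a\ge1$, take $\lambda=\infty$, for which $b_\infty=0$.
2. If $a_0<a<1$, choose $\lambda$ with $a_\lambda=a$. Then (8) gives $b\ge b_\lambda$.
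3. If $a=a_0$, then (8) gives $b\ge b_\lambda$ for all $\lambda>0$. Hence $b\ge b_0$.

**Part 2.** Let $(a,b)$ be as in (1), and note that $b>0$. If $a\ge1$, any sufficiently large finite $\lambda$ works. Suppose $a<1$.

Put $D=N(L+d-1)/d$. Using $\kappa\ge1$ and minimizing over $\sigma^2$, we obtain for every $\lambda\ge0$

$$a+\lambda b\ge1-2\sigma^2+\sigma^4\,\frac{D+\lambda}{\alpha}\ge1-\frac{\alpha}{D+\lambda}.$$

We claim that $D>s_+$. If $L\ge2$, then $D>N\ge s_+$. If $L=1$, then $N\ge2$ and $\alpha\le N/2\le N-1$. Since $N-1\in\Lambda_N$, we get $s_+\le N-1<D$. Consequently,

$$a+\lambda b>1-\frac{\alpha}{s_++\lambda}\ge1-\mathbb E_s\frac{s}{s+\lambda}=a_\lambda+\lambda b_\lambda ,$$

where $0/0$ is read as $0$. Taking $\lambda=0$ gives $a>a_0$, so there is a $\lambda\in(0,\infty)$ with $a_\lambda=a$. At this value, $b_\lambda<b$. Decreasing $\lambda$ slightly makes both inequalities strict. ∎

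### B.5 Proof of Theorem 4.5

**Part 1.** Write $g=\nabla F(\theta)$. Replace the second-stage finite differences by the directional derivatives $X_i^\top u_\pm$. The second-stage samples are independent of $u_\pm$, so this changes the output by at most $\mu c/\sqrt2$ in $L^2$.

The nonzero vectors among $u_\pm$ are orthonormal. Given the first stage, the modified output therefore has MSE

$$\operatorname{dist}\big(g,\operatorname{span}\{u_-,u_+\}\big)^2+\frac{u_-^\top\Sigma u_-+u_+^\top\Sigma u_+}{m}.$$

The span contains the first-stage estimate $\hat g_\lambda$ for every $\lambda$. By Lemma 4.2, the first term has expectation at most $(\sqrt{R_{N-2m}}+\mu c\sqrt n/2)^2$.

The numerator of the second term is at most $2\|\Sigma\|_{\rm op}$. It is also at most $\operatorname{tr}(\Pi\Sigma)$, where $\Pi$ projects onto the range of $S$. Averaging over $O$ gives

$$\mathbb E\operatorname{tr}(\Pi\Sigma)=\frac{\operatorname{rank}S}{d}\,V\le\min\{\alpha,1\}V.$$

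The claim follows from the triangle inequality, since $\sqrt n/2+1/\sqrt2\le\sqrt n$.

**Part 2.** By continuity, assume $G,V>0$, and put $\lambda=V/G$. Take the projections of Lemma 4.1 for budget $(N,NL)$, and let $A=(S+\lambda I)^{-1}$. Let $S'$ be the sum of the $N-2m$ projections with the largest values of $\operatorname{tr}(P_iA)$.

We have $\varphi(t)=G-Gt/(t+\lambda)$ and $(S'+\lambda I)^{-1}\succeq A$. Lemma B.2 then gives

$$\begin{aligned}G-R_{N-2m}&\ge\frac Gd\operatorname{tr}\big(S'(S'+\lambda I)^{-1}\big)\ge\frac Gd\operatorname{tr}(S'A)\\&\ge\Big(1-\frac{2m}N\Big)\frac Gd\operatorname{tr}(SA)=\Big(1-\frac{2m}N\Big)(G-R_N).\end{aligned}$$

The first bound follows because $G-R_N\le G\Pr(s>0)=G\min\{\alpha,1\}$.

For the second, let $\alpha'=(N-2m)L/d\in\Lambda_{N-2m}$. By Jensen's inequality,

$$R_{N-2m}=\varphi(\alpha')\le\frac{\alpha}{\alpha'}\varphi(\alpha)\le\frac{N}{N-2m}R_N .$$

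**Part 3.** Let $e$ denote the supremum. Apply Lemma B.3 with prior parameter $V/\alpha$ in place of $G$. Then $\|g\|^2=(V/\alpha)W$ with $W\sim\chi_d^2/d$, and

$$R(\|g\|^2,V)=\frac V\alpha\cdot\frac{W}{1+W},\qquad R(V/\alpha,V)=\frac{V}{2\alpha}.$$

Letting $H\to\infty$ and $\eta\to0$, and using $\mathbb EW=1$, we obtain

$$e\ge\frac V\alpha\Big(\frac12-\mathbb E\frac W{1+W}\Big)=\frac V{4\alpha}\,\mathbb E\frac{(W-1)^2}{1+W}.$$

We have $\mathbb E(W-1)^2=2/d$ and $\mathbb E(W-1)^3=8/d^2$. By Cauchy–Schwarz,

$$\mathbb E\frac{(W-1)^2}{1+W}\ge\frac{\big(\mathbb E(W-1)^2\big)^2}{\mathbb E[(W-1)^2(1+W)]}=\frac{4/d^2}{4/d+8/d^2}=\frac1{d+2}.\qquad∎$$

### B.6 Proof of Corollary 4.6

The function $G-R(G,V)=\mathbb E_s[sG^2/(V+sG)]$ increases strictly and continuously from $0$ to $\infty$, so $G_*$ is well defined. For $\lambda=V/G_*$, its defining equation reads

$$(1-a_\lambda)G_*=\varepsilon+b_\lambda V .$$

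For every $\delta>0$, Lemma 4.2 bounds the conditional MSE by

$$(1+\delta)\big(a_\lambda\|\nabla F(\theta^t)\|^2+b_\lambda V\big)+(1+1/\delta)\,n\mu^2c^2/4 .$$

Apply Proposition 3.2 with $\delta$ small, let $c\to0$, and then let $\delta\to0$. This gives the bound $G_*$.

Since $s\le s_+$, we have $\varepsilon\ge\alpha G_*^2/(V+s_+G_*)$. Solving this quadratic inequality gives $G_*\le s_+\varepsilon/\alpha+\sqrt{\varepsilon V/\alpha}$.

Finally, let $(a,b)$ be achievable with $a<1$, and put $G'=(\varepsilon+bV)/(1-a)$. By (4),

$$G'-\varepsilon=aG'+bV\ge R(G',V).$$

Monotonicity of $G-R(G,V)$ gives $G'\ge G_*$. ∎
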